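# Quadratic Settling of the Entropy of a Binary Hidden Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional entropy $C_N$ of a chain of length $N$ reproduces the low-noise expansion of the entropy rate $H$ of a binary symmetric Hidden Markov Process through order $2N-3$. We ask whether the shorter chains add anything. For every flip rate $p\neq 0,\frac12,1$, we show that a ratio of two Hankel determinants of $C_1,\dots,C_N$ is correct through order $\lfloor N^2/4\rfloor+N-2$, and fails at the next order. The proof represents $C_N-H$ as the moment sequence of a positive measure. For odd $N$ and noise $0<\epsilon<\frac12$ the same ratio is an upper bound on $H$. Its error decays exponentially in $N^2$ and never exceeds $2\log 2/N^2$. For an irreducible reversible source, such bounds hold for all memoryless channels exactly when the transition matrix has a single positive eigenvalue. For any $d$-state source with positive transition probabilities and large $N$, we recover at least a constant times $N^{d/(d-1)}$ orders.

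**Key words:** Hidden Markov Process, entropy, reflection positivity, Hankel determinants

## 1 Introduction

A *Hidden Markov Process (HMP)* is a Markov chain seen through memoryless noise. Such processes are standard models in communication, speech recognition and sequence analysis [1]. In the simplest one, a binary source changes its symbol with probability $p$ at each step, and the channel corrupts each symbol with probability $\epsilon$. The entropy rate $H$ of the received sequence limits its compression and determines how much information crosses the channel. No closed expression for $H$ is known [2, 3].

In practice one works with short chains. The entropy $H_N$ of $N$ received symbols is a finite sum, and the differences $C_N=H_N-H_{N-1}$ decrease to $H$ [4, 5]. Zuk, Kanter and Domany [6] expanded these bounds in $\epsilon$. They noticed that the coefficient of $\epsilon^k$ *settles* at its final value once $N\ge\lceil (k+3)/2\rceil$, and used this to list eleven orders. Their conjecture was proved in [7], given an analyticity property established in [8], and was generalized in [9]. Thus each additional site doubles the number of sequences to be summed, and yields two more orders.

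This procedure keeps $C_N$ and discards $C_1,\dots,C_{N-1}$. Here we ask whether some rational function of $C_1,\dots,C_N$, with constant coefficients, settles faster than $C_N$. We find one whose critical length is

$$N_c(k)=\big\lceil 2\sqrt{k+3}\,\big\rceil-2 .$$

For instance, the lengths $N\le 8$ used in [6] give the expansion through order 22.

In Section 2 we express the $C_N$ through a self-adjoint operator, and conclude that $C_N-H$ is a sum of exponentials with nonnegative weights. The symmetrization is in the spirit of Babenko's treatment of continued fractions [10]. A representation of this type for the two-point information of the noiseless binary chain appears in [11].

In Section 3 we deduce upper and lower bounds on $H$, and in Section 4 we find the exact order of settling. The determinant ratio we use is the Shanks transform [12], whose good behavior on moment sequences is classical [13]. What has to be proved is that entropies form such a sequence, and where its measure lies. Rapidly converging approximations to $H$ are also known from cycle expansions [14], with a super-exponential rate proved by Pollicott [15]. Those are built from eigenvalues of products of the model's matrices. Our upper bounds use only the block entropies, are one-sided at every odd length, and converge uniformly in $p$ and $\epsilon$.

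Section 5 treats other sources and channels. The positivity we need is reflection positivity in the replica limit $n\to1$, which Casini and Huerta [16] proposed and tested for entanglement entropies. We determine which reversible sources have it for every channel. We also show that superlinear settling does not require it. Section 6 is a summary.

## 2 A Hidden Markov Process and a Self-Adjoint Operator

### 2.1 The process and its conditional entropies

The source is a stationary Markov chain $s_i=\pm1$ with $\Pr(s_{i+1}=-s_i\mid s_i)=p$. The received symbol $r_i$ equals $-s_i$ with probability $\epsilon$ and $s_i$ otherwise, independently at different sites. With $Q(R)$ the probability of $R=(r_1,\dots,r_N)$, and natural logarithms,

$$H_N=-\sum_R Q(R)\log Q(R),\qquad C_N=H_N-H_{N-1},\qquad H_0=0 .$$

The quantity $H_N-NH$ is the mutual information between $R$ and the infinite past of the received sequence. These are independent given $s_0$, so

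$$\sum_{N\ge1}(C_N-H)\le\log 2. \tag{1}$$

In Sections 2–4 we assume

$$0<\lambda<1,\qquad 0<\epsilon<\tfrac12,\qquad\text{where }\lambda=|1-2p|.$$

Reversing the sign of every second $s_i$ and $r_i$ exchanges $p$ with $1-p$ and preserves all $H_N$. We may therefore take the source to be *antiferromagnetic*, with $\Pr(s_{i+1}|s_i)=(1-\lambda s_is_{i+1})/2$. Put

$$a=(1-2\epsilon)\sqrt\lambda,\qquad x_n=\sqrt\lambda\;\mathbb E[s_n\mid r_1,\dots,r_n],\qquad x_0=0 .$$

By Bayes' rule, given the first $n$ symbols, the next one equals $r$ with probability $(1-rax_n)/2$, and then

$$x_{n+1}=g_r(x_n),\qquad g_r(x)=\frac{ra-\lambda x}{1-rax}. \tag{2}$$

Hence $\mathbb Ef(x_n)=(L^nf)(0)$, where

$$(Lf)(x)=\sum_{r=\pm1}\frac{1-rax}{2}\,f(g_r(x)).$$

The Taylor series of the binary entropy function gives

$$C_{n+1}=\log2-(L^n\kappa)(0),\qquad \kappa(x)=\sum_{k=2,4,\dots}\frac{(ax)^k}{k(k-1)}. \tag{3}$$

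### 2.2 Casting the problem in spectral form

Consider functions $f=\sum c_kx^k$ with real coefficients, analytic in the unit disc, modulo affine functions. Let $\mathcal D$ be the Hilbert space of those with finite norm

$$\|f\|^2=\sum_{k\ge2}k(k-1)c_k^2=\int_{|x|<1}|f''(x)|^2(1-|x|^2)\,d^2x, \tag{4}$$

where the area of the disc is normalized to one. Let $\mathcal E$ be the subspace of even functions and $\Pi$ the orthogonal projection onto it. The norm is chosen so that

$$\langle f,\kappa\rangle=f(a)-f(0)\qquad\text{for even } f. \tag{5}$$

**Diagonalizing one branch.** Define $(Af)(x)=(1-ax)f(g_+(x))$. This operator preserves affine functions. Since $2a<1+\lambda$, the fixed point equation of $g_+$, namely $ab^2-(1+\lambda)b+a=0$, has a root $b\in(0,1)$. Set

$$\Lambda=1-ab,\qquad q=\frac{\lambda-ab}{1-ab},\qquad \varphi(x)=\frac{x-b}{1-bx}.$$

Then $\Lambda(1-q)=1-\lambda$ and $\Lambda^2q=\lambda-a^2$. So $0<q<\lambda$, and $q$ is determined by

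$$\frac{q}{(1-q)^2}=\frac{4\lambda\,\epsilon(1-\epsilon)}{(1-\lambda)^2}. \tag{6}$$

Direct substitution gives

$$(1-ax)\,(1-bg_+(x))=\Lambda(1-bx),\qquad \varphi(g_+(x))=-q\,\varphi(x). \tag{7}$$

In particular $g_+$ maps the disc into itself.

Now let $\Phi f=(1-b^2)^{-1/2}(1-bx)\,f\circ\varphi$. Differentiating twice gives Bol's identity, $(\Phi f)''=(\varphi')^{3/2}f''\circ\varphi$. Since $|\varphi'|(1-|x|^2)=1-|\varphi|^2$, a change of variables in (4) shows that $\Phi$ is an isometry. It is inverted by replacing $b$ with $-b$, so it is unitary. Therefore

$$e_k(x)=\frac{(1-bx)\,\varphi(x)^k}{\sqrt{k(k-1)(1-b^2)}},\qquad k\ge2,$$

is an orthonormal basis of $\mathcal D$. By (7), $\Phi^{-1}A\Phi$ sends $f(x)$ to $\Lambda f(-qx)$. Thus $A$ is compact and self-adjoint on $\mathcal D$, with

$$Ae_k=\Lambda(-q)^k e_k. \tag{8}$$

**Adding the second branch.** For even $f$ we have $(Lf)(x)=\frac12[(Af)(x)+(Af)(-x)]$. So $L$ acts on $\mathcal E$ as the self-adjoint operator

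$$T=\Pi A|_{\mathcal E}.$$

Also $(Lf)(0)=f(a)$. Applying this and (5) to $L^nf$, we get

$$\mathbb Ef(x_{n+1})-\mathbb Ef(x_n)=\langle T^nf,\kappa\rangle=\langle f,T^n\kappa\rangle . \tag{9}$$

For $f=\kappa$, this and (3) give

$$C_{n+1}-C_{n+2}=\langle\kappa,T^n\kappa\rangle,\qquad n\ge0. \tag{10}$$

The vectors $T^n\kappa$ are linearly independent. Otherwise (9), applied to even polynomials, would give a nontrivial linear relation among the laws of the $x_n^2$. But by (2), the largest value $M_n$ of $|x_n|$ satisfies

$$M_{n+1}=\sqrt\lambda\,\tanh\!\big(\operatorname{artanh}(1-2\epsilon)+\operatorname{artanh}(\sqrt\lambda M_n)\big),\qquad M_0=0 .$$

It increases strictly, so each law has an atom which the earlier ones lack.

Let $t_1,t_2,\dots$ be the nonzero eigenvalues of $T$, in order of decreasing modulus, with orthonormal eigenvectors $\psi_j$. Compression to a subspace does not increase singular values, so (8) gives $|t_j|\le\Lambda q^{j+1}$. Put

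$$w_j=\frac{\langle\kappa,\psi_j\rangle^2}{1-t_j}.$$

To allow for a kernel of $T$, let $t_\infty=0$ and let $w_\infty$ be the squared norm of the component of $\kappa$ in that kernel. Summing (10) and using (1), we have proved the following.

**Theorem 1.** *For $0<\lambda<1$ and $0<\epsilon<\frac12$, the positive measure $\sigma=\sum_jw_j\delta_{t_j}$ has infinite support, and*

$$C_{n+1}=H+\int t^n\,d\sigma(t)\quad(n\ge0),\qquad |t_j|\le q^{j+1}. \tag{11}$$

*Both $\int d\sigma$ and $\int d\sigma/(1-t)$ are at most $\log2$.*

The operator $T$ has a simple meaning in the replica language of [6]. Differentiating twice gives

$$(Lf)''(x)=[\lambda\epsilon(1-\epsilon)]^2\sum_r\Big(\frac{1-rax}{2}\Big)^{-3}f''(g_r(x)).$$

The right side of (10) equals $\int_0^a(a-x)(L^n\kappa)''dx$. On $[-\sqrt\lambda,\sqrt\lambda]$ the function $\kappa''$ is positive and bounded, and starting the recursion (2) at such an $x$ changes $Q(R)$ by a factor between $1-\lambda$ and $1+\lambda$. Hence, up to a factor between two positive constants independent of $n$,

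$$C_{n+1}-C_{n+2}\asymp[\lambda\epsilon(1-\epsilon)]^{2n}\sum_{R=(r_1,\dots,r_n)}Q(R)^{-3}.$$

The entropy comes from replica index $1$, while its finite-length corrections come from index $-3$. The prefactor accounts for the two orders gained per site.

## 3 Bounds derived from all lengths up to $N$

For a real polynomial $\pi(t)=\sum\pi_nt^n$ write $C[\pi]=\sum\pi_nC_{n+1}$. By (11),

$$C[\pi]=\pi(1)H+\int\pi\,d\sigma .$$

So a polynomial with $\pi(1)=1$ and a constant sign on the support of $\sigma$ gives a bound on $H$. Define

$$U_m=\min_\pi C[\pi^2],\qquad V_m=\max_\pi C\Big[\frac{t-q^2}{1-q^2}\,\pi^2\Big], \tag{12}$$

where $\deg\pi\le m$ and $\pi(1)=1$. Then $V_m\le H\le U_m$. The upper bound uses lengths up to $2m+1$, and the lower bound lengths up to $2m+2$. The choice $\pi=t^m$ shows that $U_m\le C_{2m+1}$.

**A determinant formula.** Put $\Delta^2C_n=C_n-2C_{n+1}+C_{n+2}$. For $m,l\ge0$ the Shanks transform is

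$$X_{m,l}=\frac{\det\,(C_{l+1+i+j})_{0\le i,j\le m}}{\det\,(\Delta^2C_{l+1+i+j})_{0\le i,j\le m-1}}, \tag{13}$$

with an empty determinant equal to one. It uses lengths up to $N=2m+l+1$.

Take differences of consecutive rows and columns in the numerator. A constant added to all the $C_n$ then appears only in the corner entry, whose cofactor is the denominator. Writing $D_k(\tau)=\det(\int t^{i+j}d\tau)_{0\le i,j<k}$ for a signed measure $\tau$, we obtain

$$X_{m,l}-H=\frac{D_{m+1}(t^l\sigma)}{D_m(t^l(1-t)^2\sigma)}. \tag{14}$$

For $l=0$ these are Gram determinants, and they are positive because $\sigma$ has infinite support. Their ratio is the squared distance in $L^2(\sigma)$ from $1$ to the span of $(1-t)t^i$, $0\le i<m$. That squared distance is $U_m-H$. Hence $U_m=X_{m,0}>H$. The first instance is

$$H<\frac{C_1C_3-C_2^2}{C_1-2C_2+C_3}\le C_3 .$$

**Estimating the error.** We insert two trial polynomials in (12). The first is

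$$\pi(t)=\prod_{j=1}^m\frac{t-t_j}{1-t_j}.$$

It removes the first $m$ terms of $\sigma$. At the remaining points $|t|\le q^{m+2}$, so its $j$-th factor is at most $q^{j+1}(1+q^{m+1-j})/(1-q^{j+1})$ in modulus. Note that $2\sum_{j\le m}(j+1)=m(m+3)$.

The second, with $N=2m+1$, is the polynomial of degree $m$ given by

$$\pi(\cos\theta)=\frac{\sin(N\theta/2)}{N\sin(\theta/2)}.$$

It satisfies $(1-t)\pi^2\le2/N^2$ on $[-1,1]$, so that $\int\pi^2d\sigma\le 2N^{-2}\int d\sigma/(1-t)$.

For $V_m$ we use the minimizer of $U_m$, together with $0\le q^2-t\le2q^2$ on the support of $\sigma$. We have proved:

**Theorem 2.** *Let $0<\lambda<1$, $0<\epsilon<\frac12$ and $N=2m+1$, and let $q$ be given by (6). Then $V_m\le H<U_m=X_{m,0}\le C_N$, and*

$$U_m-H\le\log2\,\prod_{i\ge1}\Big(\frac{1+q^i}{1-q^i}\Big)^2\,q^{m(m+3)}, \tag{15}$$

$$U_m-H\le\frac{2\log2}{N^2},\qquad H-V_m\le\frac{2q^2}{1-q^2}\,(U_m-H). \tag{16}$$

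Thus the exact values of $H_1,\dots,H_N$ place $H$ in an explicit interval of length $2\log2/N^2$, with no reference to $p$ or $\epsilon$.

The classical bound $C_N$ does not have this uniform accuracy. To see this, take $(1-2\epsilon)^2=1/(4N)$ and let $p\to0$. The source becomes a constant spin $s$, and $C_N-H$ tends to $I(s;r_N\mid r_1,\dots,r_{N-1})$. With $\hat s=\mathbb E[s\mid r_1,\dots,r_{N-1}]$, Pinsker's inequality bounds this from below by $(1-\mathbb E\hat s^2)/(8N)$. Moreover,

$$\mathbb E\hat s^2\le2I(s;r_1,\dots,r_{N-1})\le2N(1-2\epsilon)^2=\tfrac12 .$$

So $\sup_{p,\epsilon}(C_N-H)\ge1/(16N)$.

## 4 The order of settling: exact results

Fix $\lambda$ and let $\epsilon\downarrow0$. Then $a,b\to\sqrt\lambda$, $\Lambda\to1-\lambda$ and $q\sim4\lambda\epsilon/(1-\lambda)^2$. By (15), $U_m-H$ is at most of order $\epsilon^{m(m+3)}$. To find the exact order, and to treat even $N$, we need the behavior of each term of $\sigma$.

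**The eigenvalues and weights.** We claim that for each finite $j$,

$$\frac{t_j}{(-q)^{j+1}}\quad\text{and}\quad w_j\quad\text{tend to positive limits as }\epsilon\downarrow0. \tag{17}$$

The vectors $e_k$ and $\kappa$ depend continuously on $\epsilon$. Let $f_k$ be the value of $\Pi e_k$ at $\epsilon=0$. It has a pole of order exactly $k-1$ at $1/\sqrt\lambda$, so the $f_k$ are linearly independent. Hence the exterior product $F_j=f_2\wedge\dots\wedge f_{j+1}$ is nonzero.

By (8), the eigenvalue of largest modulus of the exterior power $\wedge^jA$ is $\Lambda^j(-q)^{j(j+3)/2}$, with eigenvector $e_2\wedge\dots\wedge e_{j+1}$. Every other eigenvalue is at most $q$ times as large in modulus. Projecting onto $\wedge^j\mathcal E$, we find that in operator norm

$$\frac{\wedge^jT}{\Lambda^j(-q)^{j(j+3)/2}}\longrightarrow\langle\,\cdot\,,F_j\rangle F_j .$$

The eigenvalue of largest modulus of $\wedge^jT$ is $t_1\cdots t_j$. Therefore

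$$t_1\cdots t_j\sim\Lambda^j(-q)^{j(j+3)/2}\,\|F_j\|^2 ,$$

and dividing consecutive relations proves the first half of (17).

The corresponding eigenvector $\psi_1\wedge\dots\wedge\psi_j$ converges, up to sign, to $F_j/\|F_j\|$. So the span of $\psi_1,\dots,\psi_j$ converges to that of $f_2,\dots,f_{j+1}$, for every $j$. Consequently $\psi_j$ converges, up to sign, to a unit vector $\chi_j$ in the latter span which is orthogonal to $f_2,\dots,f_j$. By (5),

$$w_j\to\big(\chi_j(\sqrt\lambda)-\chi_j(0)\big)^2 .$$

We show in the Appendix that this limit never vanishes, which completes the proof of (17).

**The determinants.** The Cauchy–Binet formula gives

$$D_k(t^l\sigma)=\sum_{j_1<\dots<j_k\le\infty}\ \prod_iw_{j_i}t_{j_i}^{\,l}\prod_{i<i'}(t_{j_i}-t_{j_{i'}})^2 .$$

By (11), the modulus of a term is at most $2^{k(k-1)}\prod_iw_{j_i}\,(q^{j_i+1})^{l+2k-2i}$, with $0^0=1$. The weights sum to at most $\log2$.

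If $l\ge1$, the lowest power of $q$ occurs only for $(j_1,\dots,j_k)=(1,\dots,k)$. By (17) this term dominates the sum.

If $l=0$, the last index is free, and $w_k$ is replaced by $\sum_{j\ge k}w_j=C_1-H-\sum_{j<k}w_j$. This also has a positive limit.

In both cases, for some constant $c>0$,

$$D_k(t^l\sigma)\sim c\prod_{i=1}^kt_i^{\,l+2k-2i}.$$

The same holds with $(1-t)^2\sigma$ in place of $\sigma$, because $t_j\to0$ uniformly in $j$. In particular the denominator in (13) is nonzero for small $\epsilon>0$. By (14), $X_{m,l}-H$ is asymptotic to a positive constant times $t_{m+1}^{\,l}\,t_1^2\cdots t_m^2$.

Finally, $H$ is analytic at $\epsilon=0$ [8], and $X_{m,l}$ is a ratio of functions analytic there. The estimate just obtained shows that $X_{m,l}$ has no pole at zero, and identifies the first Taylor coefficient at which it differs from $H$.

**Theorem 3.** *Let $0<p<1$, $p\ne\frac12$, and $m,l\ge0$. There is a constant $\gamma_{m,l}(p)>0$ such that*

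$$X_{m,l}-H=(-1)^{lm}\gamma_{m,l}(p)\,\epsilon^{\nu}+O(\epsilon^{\nu+1}),\qquad \nu=m(m+3)+l(m+2). \tag{18}$$

*In particular, for $N\ge2$ take $m=\lfloor(N-1)/2\rfloor$ and $l=N-1-2m$. Then $X_{m,l}$ has the Taylor coefficients of $H$ through order $\lfloor N^2/4\rfloor+N-2$, and its next coefficient differs from that of $H$.*

For the last statement, note that $\nu=(m+2)(N-m)-2$. The chosen $m$ maximizes this, with $\nu=\lfloor(N+2)^2/4\rfloor-2$. The condition $k<\nu$ is then equivalent to $N\ge\lceil2\sqrt{k+3}\,\rceil-2$. The case $m=0$ is $C_N$ itself, with $\nu=2N-2$. The last correct orders compare as follows.

| $N$ | 3 | 4 | 5 | 6 | 7 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|---|---|
| $C_N$ | 3 | 5 | 7 | 9 | 11 | 13 | 21 | 37 |
| $X_{m,l}$ | 3 | 6 | 9 | 13 | 17 | 22 | 46 | 118 |

## 5 Other sources and channels

Now let the source be a stationary Markov chain on $d\ge2$ states, with irreducible transition matrix $P$ and stationary law $\rho$. Channels are memoryless, with finite output alphabets. We define $H_N$, $C_N$, $H$ and $C[\pi]$ as before. The bound (1) holds with $\log d$ in place of $\log2$.

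### 5.1 When the upper bounds hold

**Theorem 4.** *Suppose that $P$ is reversible. The inequalities*

$$H\le C[\pi^2]\qquad\text{for all real polynomials with }\pi(1)=1 \tag{19}$$

*hold for every channel if and only if $P$ has no positive eigenvalue other than $1$. In that case $U_m$, defined by (12), satisfies $0\le U_m-H\le2\log d/(2m+1)^2$.*

This covers every two-state source whose two flip probabilities sum to at least one. An example is a first order source that never emits two consecutive ones.

We use Hamburger's theorem [17] in the following form: a bounded real sequence $c_n$ is the moment sequence of a positive measure on $[-1,1]$ if and only if the matrix $(c_{i+j})_{i,j\ge0}$ is positive semidefinite.

**Sufficiency.** Take adjacent received blocks $R,R'$ of lengths $i,j$. Let $u$ be the density, relative to $\rho$, of the law of the last hidden state of $R$ given $R$. Let $v$ be the corresponding density for the first hidden state of $R'$ given $R'$. Then

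$$\frac{Q(RR')}{Q(R)Q(R')}=\langle u,Pv\rangle_\rho=:B(u,v)\ge0 .$$

Denote the law of $u$ by $\beta_i$, with $u\equiv1$ when $i=0$. By reversibility, the law of $v$ is $\beta_j$. Since $B$ has mean one under $\beta_i\otimes\beta_j$, the mutual information between the blocks is

$$H_i+H_j-H_{i+j}=\iint(B\log B-B+1)\,d\beta_i\,d\beta_j. \tag{20}$$

The assumption on $P$ says that $W=1-B=-\langle u-1,P(v-1)\rangle_\rho$ is a positive semidefinite kernel. By Schur's product theorem so are its powers, and hence so is

$$B\log B-B+1=\int_0^\infty e^{-y}\,(e^{yW}-1-yW)\,\frac{dy}{y^2}.$$

To check this identity, note that both sides vanish to second order at $W=0$ and have second derivative $1/(1-W)$; the case $W=1$ follows by continuity. The same sign pattern underlies interpolation bounds for antiferromagnetic models on random graphs [18].

Thus the matrix (20) is positive semidefinite. So is the matrix of its differences in $i$ and in $j$, which is $(C_{i+j+1}-C_{i+j+2})$. Hence $C_{n+1}-C_{n+2}=\int t^nd\tau$ for a positive measure $\tau$ on $[-1,1]$. This measure has no atoms at $\pm1$, since its moments tend to zero.

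Put $\sigma=\tau/(1-t)$. Summing over $n<2M$ and using monotone convergence gives $\int d\sigma=C_1-H$, and then $C_{n+1}-H=\int t^nd\sigma$. This proves (19). Summing once more gives $\int d\sigma/(1-t)\le\log d$, and the second trial polynomial of Section 3 gives the error bound.

**Necessity.** If (19) holds, then by scaling and continuity the matrix $(C_{i+j+1}-H)$ is positive semidefinite. Multiplying its representing measure by $1-t$ shows the same for $(C_{i+j+1}-C_{i+j+2})$.

Suppose that $Pf=\zeta f$, with $0<\zeta<1$ and $\langle f,f\rangle_\rho=1$. Consider the following channel. With probability $1-\delta$ it outputs an erasure. Otherwise, in state $s$, it outputs $z\in\{2,-1\}$ with probability $\alpha(z)(1+\eta zf(s))$. Here $\alpha(2)=\frac13$, $\alpha(-1)=\frac23$, and $\eta>0$ is small and fixed.

Two unerased outputs at distance $n$ have joint law $\alpha(z)\alpha(z')(1+\eta^2\zeta^nzz')$. Their mutual information is

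$$I_n=\sum_{k\ge2}\frac{(-\eta^2)^k}{k(k-1)}\Big(\sum_z\alpha(z)z^k\Big)^2\zeta^{kn}.$$

Conditioning on the pattern of erasures gives, for each $n$,

$$C_n-C_{n+1}=I(r_0;r_n\mid r_1,\dots,r_{n-1})=\delta^2I_n+O(\delta^3).$$

If (19) held for all $\delta$, the matrix $(I_{i+j+1})$ would therefore be positive semidefinite. But $I_{n+1}$ is the $n$-th moment of a finite signed measure on the points $\zeta^k$. Its atom at $\zeta^3$ is isolated and negative, since $\sum_z\alpha(z)z^3=2$. By the Weierstrass theorem, the square of some polynomial has a negative integral against this measure. This contradiction completes the proof.

### 5.2 Settling without positivity

Now drop reversibility, and assume that all entries of $P$ are positive. Let the channel matrix be $I+\epsilon G$, where $G$ has nonnegative off-diagonal entries and zero row sums. In this setting $H$ is analytic at $\epsilon=0$, and each Taylor coefficient of $C_N$ equals that of $H$ for large $N$ [7, 8, 9].

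List the degrees of all monomials in $d-1$ variables, counting each monomial $d$ times, and delete one zero. Call the resulting sequence $k_1\le k_2\le\cdots$, and put $\nu_m=k_1+\dots+k_{m+1}$. There are $d\binom{k+d-1}{d-1}-1$ terms not exceeding $k$, so $\nu_m\sim c_d\,m^{d/(d-1)}$ with $c_d>0$.

**Theorem 5.** *Under these assumptions, work with power series in $\epsilon$ modulo $\epsilon^{\nu_m}$. The linear equations*

$$\sum_{i=0}^m\pi_i=1,\qquad\sum_{i=0}^m\pi_iC_{n+i}=c\qquad(3\le n\le m+3) \tag{21}$$

*for unknown series $\pi_0,\dots,\pi_m,c$ have a solution, and every solution has $c=H$. Thus the lengths up to $2m+3$ give the first $\nu_m$ Taylor coefficients of $H$.*

The proof uses an estimate of minors familiar from non-archimedean Fredholm theory [19].

**A finite matrix.** Let $\mathcal R=\mathbb R[\epsilon]/(\epsilon^{\nu_m})$, where we may assume $\nu_m\ge1$. When the last received symbol is $i$, use $(x_j)_{j\ne i}$ as coordinates for the posterior law $x$ of the hidden state. The probability of the next symbol $r$, and the new coordinates, are

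$$Q_{ir}(x)=\sum_j(xP)_j(\delta_{jr}+\epsilon G_{jr}),\qquad x'_j=\frac{\epsilon\,(xP)_jG_{jr}}{Q_{ir}(x)}\quad(j\ne r).$$

As a power series in $\epsilon$ and the coordinates, $Q_{ir}$ has constant term $P_{ir}>0$. So $(Lf)_i(x)=\sum_rQ_{ir}(x)f_r(x')$ acts on $d$-tuples of formal power series. It maps a monomial of degree $k$ to a multiple of $\epsilon^k$. Hence it acts on the free $\mathcal R$-module of tuples taken modulo terms of degree at least $\nu_m$.

Let $h_i=-\sum_rQ_{ir}\log Q_{ir}$, and let $\ell(f)$ be the mean of $f$ after one received symbol. The coordinates at that time are multiples of $\epsilon$, so $\ell$ is well defined on the module. For $n\ge0$,

$$C_{n+2}-C_{n+3}=\ell\,(1-L)L^nh .$$

The constant tuple $(1,\dots,1)$ is fixed by $L$ and annihilated by $\ell(1-L)$, so we pass to the quotient by it. There $L$ is a finite matrix $M$ whose $i$-th column is divisible by $\epsilon^{k_i}$.

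**A short recurrence.** By Cramer's rule,

$$\det(1-zM)\sum_{n\ge0}(C_{n+2}-C_{n+3})z^n$$

is an $\mathcal R$-linear combination of the cofactors of $1-zM$. In the determinant and in every cofactor, the coefficient of $z^n$ is a signed sum of $n\times n$ minors of $M$. It is divisible by $\epsilon^{k_1+\dots+k_n}$, and so vanishes for $n>m$.

At $\epsilon=0$ only the columns of degree zero survive. Then $\det(1-M)$ is the determinant of $1-P$ on functions modulo constants, which is nonzero. So $\det(1-M)$ is invertible in $\mathcal R$, and we may define

$$\sum_{i=0}^m\pi_i^*z^{m-i}=\frac{\det(1-zM)}{\det(1-M)}.$$

Clearly $\sum_i\pi_i^*=1$. The vanishing of the coefficients beyond $z^m$ in the product above says that $\sum_i\pi_i^*C_{n+i}$ is the same for all $n\ge3$. Taking $n$ large shows that its value is $H$. So (21) has a solution.

For any other solution,

$$c=\sum_j\pi_j^*\sum_i\pi_iC_{3+j+i}=\sum_i\pi_i\sum_j\pi_j^*C_{3+i+j}=H,$$

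which proves the theorem.

## 6 Summary

For a binary symmetric *HMP* with $p\ne0,\frac12,1$ and $0<\epsilon<\frac12$, we wrote $C_N-H$ as a sum of exponentials with nonnegative weights. At low noise their ratios are of order $\epsilon^2,\epsilon^3,\epsilon^4,\dots$. The settling observed in [6] reflects the first ratio. The shorter chains allow about $N/2$ of the exponentials to be eliminated, which raises the last correct order from $2N-3$ to $\lfloor N^2/4\rfloor+N-2$. Positivity turns this elimination into bounds on $H$ over the whole range of noise.

Among irreducible reversible sources, the upper bounds hold for every channel precisely when there is one positive eigenvalue. Superlinear settling at low noise holds for every source with positive transition probabilities. We have not determined whether the exponent $d/(d-1)$ is optimal for the scheme (21), nor how the bounds behave when the block entropies are estimated from data.

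## Appendix

**The limiting weights do not vanish.** Here $\epsilon=0$, so $b=\sqrt\lambda$. Write $\chi=\chi_j$. It is a combination of the even parts of $e_2,\dots,e_{j+1}$, and

$$e_k''(x)=\text{const}\cdot\frac{(x-b)^{k-2}}{(1-bx)^{k+1}}.$$

So $\chi''$ is even and rational, is $O(x^{-3})$ at infinity, and has poles only at $\pm1/b$, of order at most $j+2$.

For $2\le k\le j$ we have $\langle\chi,e_k\rangle=\langle\chi,f_k\rangle=0$. The expansion of $\chi$ in the basis $e_k$ therefore contains only indices $k\ge j+1$, and $\chi''$ vanishes at $b$ to order at least $j-1$. These facts force

$$\chi''(x)=\frac{(x^2-b^2)^{j-1}(\alpha+\beta x^2)}{(1-b^2x^2)^{j+2}}$$

with real $\alpha,\beta$, not both zero.

The function $\chi'$ is rational and finite at infinity. Hence the integral of $\chi''$ along the imaginary axis vanishes:

$$\int_{-\infty}^\infty\frac{(y^2+b^2)^{j-1}(\alpha-\beta y^2)}{(1+b^2y^2)^{j+2}}\,dy=0 .$$

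This requires $\alpha\beta>0$. So $\chi''$ has no zero on $[0,b)$, and

$$\chi(b)-\chi(0)=\int_0^b(b-x)\,\chi''(x)\,dx\ne0 .$$

**The first term.** For $j=1$ one finds

$$\|f_2\|^2=\frac{1+3\lambda^2}{(1+\lambda)^3},\qquad\langle\kappa,f_2\rangle^2=\frac{\lambda^2(1-\lambda)}{2(1+\lambda)^2}.$$

The case $m=0$ of (18) then reads, for $N\ge2$,

$$C_N-H\sim\frac{8\lambda^4}{(1-\lambda^2)^2}\left[\frac{16\lambda^2(1+3\lambda^2)}{(1-\lambda^2)^3}\right]^{N-2}\epsilon^{2N-2}.$$

This can be checked against [6]. For $N=2$ it agrees with the second order coefficient given there. For $N=3$ and $p=\frac14$ it gives $14.749\,\epsilon^4$. The coefficient of $\epsilon^4$ in $C_3$ is $-151.513$, and the formula of [6] for that coefficient in $H$ gives $-166.262$.
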